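\documentclass{imsart}

\usepackage{amsthm,amsmath,amssymb}

\startlocaldefs
\def\eps{\epsilon}
\def\ra{\rightarrow}
\def\HC{\mbox{HC}_n^*}
\def\BJ{\mbox{BJ}_n^+}
\def\ALR{\mbox{ALR}_n}
\def\He{\mathrm{He}}
\def\ii{\mathrm{i}}
\def\FF{{\cal F}}
\def\GG{{\cal G}}
\def\WW{{\cal W}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem*{Corollary}{Corollary}
\endlocaldefs

\begin{document}

\begin{frontmatter}

\title{The Power Envelope of Additive Combinations of Binomial Counts
for Detecting Moderately Sparse Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Power Envelope of Additive Tests}

\begin{abstract}
The tests based on higher criticism, the Berk-Jones statistic and Walther's
average likelihood ratio can all be written so that they reject when a sum
$\sum_i g_{n,i}(p_{(i)})$ of functions of the ordered p-values is large.
We determine how well such an additive test can adapt to an unknown sparsity
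$\beta\in(\frac12,\frac34)$ in the sparse normal mixture model, assuming only
that the $g_{n,i}$ are measurable. The critical proportion of nonzero means
exceeds the one for known parameters by a factor of order $(\log n)^{1/4}$.
At this scale the asymptotic power obeys an explicit integral inequality,
which forces a trade-off between different sparsities. The inequality is
sharp: equality is attained by weighted averages of the binomial counts after
a Hermite series transformation. The three tests above have trivial asymptotic
power at this scale, whereas a non-additive scan has asymptotic power one on
any compact range of these sparsities.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $X_1,\ldots,X_n$ be i.i.d.\ with distribution function $F$, and consider
testing
$$
H_0:\ F=\Phi \qquad\mbox{versus}\qquad
H_1:\ F=(1-\eps)\Phi+\eps\,\Phi(\cdot-\mu),
$$
where $\Phi$ is the standard normal distribution function and $\eps,\mu>0$
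are unknown. For $\eps=n^{-\beta}$ and $\mu=\sqrt{2r\log n}$, detection is
possible above a boundary $r=\rho^*(\beta)$ and impossible below it, see
Ingster~(1997) and Donoho and Jin~(2004). In the moderately sparse case
$\beta\in(\frac12,\frac34)$ one has $\rho^*(\beta)=\beta-\frac12$.

Write $\bar\Phi=1-\Phi$, let $p_{(1)}\le\ldots\le p_{(n)}$ be the ordered
p-values $p_i=\bar\Phi(X_i)$, and let $F_n$ be their empirical distribution
function. The evidence in the binomial count $nF_n(t)$ can be measured by
$$
U_n(t)=\sqrt n\,\frac{F_n(t)-t}{\sqrt{t(1-t)}}
\quad\mbox{or}\quad
LR_n(t)=\Bigl(\frac{F_n(t)}{t}\Bigr)^{nF_n(t)}
\Bigl(\frac{1-F_n(t)}{1-t}\Bigr)^{n-nF_n(t)},
$$
where $LR_n(t)$ is set to 1 if $F_n(t)\le t$. Higher criticism and the
Berk-Jones statistic are $\HC=\max_{i\le n/2}U_n(p_{(i)})$ and
$\BJ=\max_{i\le n/2}\log LR_n(p_{(i)})$. Walther~(2013) found in simulations
that each beats the other on part of the range of $\beta$, and he asked
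whether such a trade-off is unavoidable. He proposed the average likelihood
ratio
$$
\ALR=\frac12LR_n(p_{(1)})+\frac12\sum_{i=2}^{n/2}
\frac{LR_n(p_{(i)})}{i\log(n/3)},
$$
which appeared to dominate both. All three statistics attain the boundary
$\rho^*$, so he also asked for an optimality theory that compares tests by
how closely they can approach it.

The step from $\HC$ to $\ALR$ consists of choosing a new transformation and a
new weight for each count. This paper finds the asymptotic limit of what any
such choices can achieve for $\beta\in(\frac12,\frac34)$.
Section~\ref{additive} states the lower bound, which is proved in
sections~\ref{gauss} and~\ref{lower}. Section~\ref{attain} constructs tests
that attain it, and section~\ref{three} shows that $\ALR$, $\HC$ and $\BJ$
do not.

\section{Additive combinations of the binomial counts}
\label{additive}

Call a test {\sl additive} if it rejects exactly when
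$$
\sum_{i=1}^n g_{n,i}(p_{(i)})>c_n
$$
for some measurable real functions $g_{n,i}$ and some number $c_n$. No
monotonicity, smoothness or integrability is required.

The class contains $\ALR$ with arbitrary deterministic weights and
transformations. It contains $\HC$ and $\BJ$, since a maximum exceeds a
threshold exactly when a sum of indicators is positive. Sums of transformed
counts at fixed points $t$ are covered because
\begin{equation}\label{count}
\psi(nF_n(t))=\psi(0)+\sum_{i=1}^n(\psi(i)-\psi(i-1))\,1(p_{(i)}\le t).
\end{equation}
The class also contains every combination rule $\sum_ig(p_i)$, and in
particular the likelihood ratio test for each given $(\eps,\mu)$. Any
limitation of additive tests is therefore a cost of adaptation.

The relevant alternatives turn out to be
\begin{equation}\label{alt}
\mu=\sqrt{2r\log n},\qquad
\eps=h\,(\pi r\log n)^{1/4}\,n^{-1/2-r},\qquad 0<r<\tfrac14,\quad h>0.
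\end{equation}
This is the boundary point with $\beta=\frac12+r$, with the proportion of
nonzero means inflated by a factor of order $(\log n)^{1/4}$. We write
$\Pi_n(r,h)$ for the power of a test against (\ref{alt}), so that
$\Pi_n(r,0)$ is its size. A sequence of tests has asymptotic level
$\alpha\in(0,1)$ if the upper limit of the sizes is at most $\alpha$. Put
$z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{Theorem}\label{T1}
Let $h(\cdot)$ be positive and continuous on $(0,\frac14)$, and let
$d:(0,\frac14)\ra[0,\infty]$ be measurable. Suppose that a sequence of
additive tests of asymptotic level $\alpha$ satisfies
$$
\liminf_{n\ra\infty}\Pi_n(r,h(r))\ \ge\ \Phi(d(r)-z_\alpha)
\qquad\mbox{whenever } d(r)>0.
$$
Then
\begin{equation}\label{env}
\int_0^{1/4}\frac{d(r)^2}{I(r)}\,dr\ \le\ 1,
\qquad\mbox{where}\quad I(r)=2\pi r\bigl(e^{h(r)^2}-1\bigr).
\end{equation}
\end{Theorem}

Thus an additive test has a fixed budget of power to distribute over the
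sparsities. It can be consistent against (\ref{alt}) only for a Lebesgue null
set of $r$. Moreover, $\int_0^{1/4}dr/r=\infty$, so for no constant $h$,
however large, can its asymptotic power exceed $\alpha$ by a fixed margin for
all $r\in(0,\frac14)$. Theorem~\ref{T3} below shows that (\ref{env}) is sharp.

For small $h$ the limitation extends to omnibus procedures that run several
additive tests and merge the decisions, for example by Bonferroni's rule.

\begin{Theorem}\label{T2}
For each compact interval $R\subset(0,\frac14)$ there are a constant $C$ and
a sequence $\delta_n\ra0$ such that every test that is a function of the
decisions of $Q\ge1$ additive tests satisfies
$$
\int_R|\Pi_n(r,h)-\Pi_n(r,0)|\,dr\ \le\ Q\,(Ch+\delta_n)
\qquad\mbox{for all } h\in(0,1].
$$
\end{Theorem}

For fixed $Q$ such a procedure is therefore powerless on average over $R$
whenever $h=h_n\ra0$. By contrast, the non-additive scan of
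section~\ref{three} is consistent already for $h_n$ a large multiple of
$\sqrt{\log\log n}/(\log n)^{1/4}$.

The idea of the proof is as follows. On the scale $s\approx\log(1/t)$, the
standardized counts form a Markov process on an interval of length about
$\log n$. The alternative raises this process by up to about $h$ on a stretch
whose length is of order $\sqrt{\log n}$. For most $r$ the only effect on an
additive statistic is to translate it by a constant $\Delta_r$. A weighted
average of these translations is also produced, to first order, by a single
asymptotically normal score variable. The Neyman-Pearson lemma for that
variable then gives (\ref{env}).

\section{A Gaussian approximation for the counts}
\label{gauss}

Fix $R=[r_0,r_1]\subset(0,\frac14)$ and $\bar h<\infty$. The positive
constants $c,C$ and the $o(1)$ terms in the lemmas are uniform in $r\in R$, in
$h\in[0,\bar h]$, and in the test under consideration. Put
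$$
T=\log n,\qquad \eta=T^{-0.3},\qquad q=\lceil\eta^{-1}\log^2T\rceil,\qquad
J=\lfloor T^{0.35}\rfloor .
$$
A quantity is {\sl negligible} if it is $O(T^{-p})$ for every $p$.

Let $s_0<\ldots<s_K$ be the multiples of $\eta$ in
$[2r_0T,(\frac12+2r_1)T]$, so $K\asymp T/\eta$. The points
$t_k=1/(1+e^{s_k})$ satisfy $n^{c-1}\le t_k\le n^{-c}$. With $t_{-1}=1$ and
$t_{K+1}=0$ they define the cells $C_k=(t_k,t_{k-1}]$, $0\le k\le K+1$.

Let $G$ be the distribution function of a p-value under (\ref{alt}). Define
the {\sl window} $\WW_r=\{k:|s_k-4rT|\le T^{0.6}\}$ and
$$
m_k=m_k(r)=\sqrt n\,\frac{G(t_k)-t_k}{\sqrt{t_k(1-t_k)}}\,1(k\in\WW_r).
$$

Under the measure $P$, let $U_0,\ldots,U_K$ be the centered Gaussian Markov
chain with covariance $\theta^{|k-k'|}$, where $\theta=e^{-\eta/2}$, and let
$\xi_1,\ldots,\xi_K$ be independent uniform variables, independent of $U$.
Let $P_r$ be the law of $(U+m,\xi)$. The expectations are $E$ and $E_r$.

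From $(U,\xi)$ we build a configuration of p-values. Round
$nt_k+\sqrt{nt_k(1-t_k)}\,U_k$ to the nearest integer $N_k$, and put
$N_{-1}=n$ and $N_{K+1}=0$. Use $\xi_k$ to place $\nu_k=N_{k-1}-N_k$
independent uniform points in $C_k$, and give them the ranks
$N_k+1,\ldots,N_{k-1}$ in increasing order. Here $\xi_1$ also serves $C_0$,
and $\xi_K$ also serves $C_{K+1}$. If $0\le N_k\le N_{k-1}\le n$ fails, leave
$C_k$ empty.

\begin{Lemma}\label{L1}
(i) For $k\in\WW_r$,
$$
m_k=(1+o(1))\,h\exp\Bigl(-\frac{(s_k-4rT)^2}{32rT}\Bigr),
$$
and $m_k-m_{k-1}=o(\eta)m_k$ if also $k-1\in\WW_r$.

(ii) The law of the configuration under $P_r$ is within $o(1)$ in total
variation of the law of the ordered p-values under (\ref{alt}). This includes
the null case $h=0$.
\end{Lemma}

\begin{proof}
(i) Write $t=1/(1+e^s)=\bar\Phi(x)$ and $x=2\mu+y$. In the window
$s=x^2/2+O(\log T)$, and $2\mu^2=4rT$. Hence
$y=(s-4rT)/(2\mu)+O(T^{-0.3})=O(T^{0.1})$. By Mills' ratio,
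$$
\sqrt n\,\eps\,\frac{\bar\Phi(x-\mu)-\bar\Phi(x)}{\sqrt{\bar\Phi(x)\Phi(x)}}
=(1+o(1))\sqrt n\,\eps\Bigl(\frac2{\pi\mu^2}\Bigr)^{1/4}e^{\mu^2/2-y^2/4}
=(1+o(1))he^{-y^2/4}.
$$
This is the first claim. The logarithmic derivative of the left side with
respect to $x$ is $-y/2+O(1)$, and $ds/dx\asymp\sqrt T$. This gives the second.

(ii) Let $\tilde G$ be linear on each cell, with $\tilde G(t_k)=G(t_k)$ for
$k\in\WW_r$ and $\tilde G(t_k)=t_k$ for all other $k$. By (i),
$\tilde G'=1+O(n^{-c})$. We have $G'=1+\eps(e^{\mu x-\mu^2/2}-1)\ge\frac12$
and, with $\phi=\Phi'$,
$$
n\eps^2e^{2\mu x-\mu^2}\phi(x)=h^2\sqrt{\pi rT}\,\phi(x-2\mu).
$$

On a cell with both endpoints in the window, $\tilde G'$ is the average of
$G'$, and $\mu x$ varies by $O(\eta)$. These cells contribute
$O(\eta^2\sqrt T)=o(1)$ to $n\int(G'-\tilde G')^2$. On the union of the other
cells $|x-2\mu|\ge cT^{0.1}$, so there $n\int(G'-1)^2=o(1)$. On that union
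$\tilde G'=1$, except on the two cells at the edges of the window, where
$n\int(\tilde G'-1)^2=O(e^{-cT^{0.2}})$ by (i). Thus the squared Hellinger
distance between $G$ and $\tilde G$ is $o(1/n)$, and we may sample from
$\tilde G$ instead of $G$.

Under $\tilde G$ the points are uniform within the cells given the cell
counts, so it remains to compare the laws of the counts. Let $e_k=n|C_k|$ and
$\tilde e_k=n\tilde G(C_k)$. Then $e_k\ge n^c$ and
$\tilde e_k/e_k=1+O(n^{-c})$. By Chebyshev's inequality, the set where
$|\nu_k-\tilde e_k|\le T\sqrt{e_k}$ for all $k$ has multinomial probability
$1-O(K/T^2)\ra1$. On this set Stirling's formula shows that the multinomial
probabilities are, uniformly,
$$
(1+o(1))\sqrt{2\pi n}\prod_{k=0}^{K+1}\frac1{\sqrt{2\pi e_k}}
\exp\Bigl(-\frac{(\nu_k-\tilde e_k)^2}{2e_k}\Bigr).
$$
Before rounding, $(N_k)$ has under $P_r$ the law of
$(n\tilde G(t_k)+\sqrt nB(t_k))$ for a Brownian bridge $B$. Its density is the
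last display without the factor $1+o(1)$. This density varies by a factor
$1+o(1)$ over the unit cube around each point of the set, and (ii) follows.
\end{proof}

Part (i) shows that for each integer $\ell\ge1$,
\begin{equation}\label{mom}
\eta\sum_km_k^\ell=(1+o(1))\,h^\ell\sqrt{32\pi rT/\ell}.
\end{equation}
The left side is at most $C^\ell\sqrt T$ for all $\ell$, which will justify
termwise limits in the series below.

Call a function of $(U_{k-1},U_k,\xi_k)$ {\sl $k$-local}. The points in $C_k$
and their ranks are $k$-local. In the Gaussian model every additive statistic
therefore has the form
\begin{equation}\label{S}
S=\sum_{k=1}^Kf_k,\qquad f_k\ \mbox{$k$-local},
\end{equation}
where the two outer cells are absorbed into $f_1$ and $f_K$. We will use two
properties of the model repeatedly.

{\sl Almost independence.} If $k'-k\ge q/2$, then the law of $(U_k,U_{k'})$ is
within $Ce^{-(\log^2T)/4}$ of the product law in total variation. By the
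Markov property, groups of variables whose indices lie in intervals at least
$q/2$ apart have a joint law at negligible distance from the product law. This
holds under $P$ and under $P_r$. Passing to the product law changes an
expectation negligibly if the second moments under both laws are bounded by a
power of $T$.

{\sl Local change of measure.} Let
$\zeta_k=(U_k-\theta U_{k-1})/\sqrt{1-\theta^2}$. The pair $(U_{k-1},\zeta_k)$
is standard normal under $P$. Under $P_r$ it is shifted by $(m_{k-1},b_k)$,
where by Lemma~\ref{L1}(i)
\begin{equation}\label{b}
b_k=b_k(r)=\frac{m_k-\theta m_{k-1}}{\sqrt{1-\theta^2}}
=(1+o(1))\frac{\sqrt\eta}2\,m_k+O(he^{-cT^{0.2}}).
\end{equation}
Its likelihood ratio is $T^{o(1)}$ unless $|U_{k-1}|$ or $|\zeta_k|$ exceeds
$(\log T)^{2/3}$, which has negligible probability. Hence
\begin{equation}\label{change}
E_rY\le T^{o(1)}EY+\mbox{negligible}\qquad
\mbox{for $k$-local $Y$ with $0\le Y\le1$}.
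\end{equation}
Let $\FF_k$ be generated by the variables with index at most $k$. If $Y$ is
bounded and $k$-local with $E(Y|\FF_{k-1})=0$, then
\begin{equation}\label{L}
E_rY=E(L_{k,r}Y),\qquad
L_{k,r}=e^{m_{k-1}U_{k-1}-m_{k-1}^2/2}\bigl(e^{b_k\zeta_k-b_k^2/2}-1\bigr).
\end{equation}

Since $S$ need not have moments, we need a substitute for its variance. Split
$\{1,\ldots,K\}$ into $J$ {\sl blocks} $B_j=\{k_{j-1}+1,\ldots,k_j\}$ whose
sizes differ by at most one. Their length on the $s$-scale is of order
$T^{0.65}$. The sums $Y_j=\sum_{k\in B_j}f_k$ are conditionally independent
given $\GG=\sigma(U_{k_0},\ldots,U_{k_J})$. Let $Y_j'$ be a copy of $Y_j$ drawn
independently given $\GG$, and put
$$
v_j=E\min\bigl(1,(Y_j-Y_j')^2\bigr),\qquad V=\sum_{j=1}^Jv_j .
$$

\begin{Lemma}\label{L2}
Every $S$ of the form (\ref{S}) satisfies
$\sup_xP(|S-x|\le1)\le C/\sqrt V$.
\end{Lemma}

\begin{proof}
For sums of independent variables $Y_j$, with independent copies $Y_j'$, this
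is the inequality of Esseen~(1968), see also Petrov~(1995, Ch.2). Applied
conditionally on $\GG$ it gives the bound $C/\hat V^{1/2}$, where
$\hat V=\sum_j\hat v_j$ and $\hat v_j=E(\min(1,(Y_j-Y_j')^2)|\GG)$. Each
$\hat v_j\in[0,1]$ is a function of $(U_{k_{j-1}},U_{k_j})$, so almost
independence gives $\mbox{Var}\,\hat V\le3V+o(1)$. We may assume $V\ge1$, and
then $P(\hat V<V/2)\le C/V$.
\end{proof}

\section{The lower bound}
\label{lower}

Absorbing $c_n$, write an additive test as $1(S>0)$ with $S$ as in (\ref{S}).
We may assume that
\begin{equation}\label{norm}
V=\log T.
\end{equation}
To see this, enlarge $\xi_k$ by an independent $U[0,1]$ variable $\xi_k'$ and
replace $f_k$ by $\lambda(f_k-\delta\xi_k')$ with $\lambda,\delta>0$. The
decision changes only if $0<S\le\delta K$. For fixed $n$ the densities
$dP_r/dP$ are bounded in $L^2(P)$. So for small $\delta$ this event has
probability at most $1/n$ under $P$ and all $P_r$. Now $Y_j\ne Y_j'$ almost
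surely, so $V$ increases continuously from 0 to $J$ as $\lambda$ runs through
$(0,\infty)$, and some $\lambda$ gives (\ref{norm}).

Put $v=J^{-1}\log^2T$ and call $B_j$ {\sl quiet} if $v_j\le v$. At most
$J/\log T$ blocks are not quiet. Call $r\in R$ {\sl good} if $\WW_r$ lies in a
quiet block, at distance at least $4q$ from both of its ends. The $r\in R$
that are not good have Lebesgue measure $O(1/\log T+JT^{-0.4})=o(1)$.

Even in a quiet block the $f_k$ may be very large and cancel one another. The
next lemma replaces them by small martingale differences. It also identifies
the effect of the alternative, although for fixed $h>0$ the measures $P$ and
$P_r$ are asymptotically singular on the block.

\begin{Lemma}\label{L3}
Let $B_j=\{k^-+1,\ldots,k^+\}$ be quiet. There are real functions $a,a'$, a
function $A^{(j)}$ of $U_{k^-}$ with $|A^{(j)}|\le1$, and $k$-local variables
$A_k$, $k\in B_j$, with $|A_k|\le8$ and $E(A_k|\FF_{k-1})=0$, such that
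$\tilde Y_j=Y_j-a(U_{k^-})-a'(U_{k^+})$ has the following properties.

(i) Each of
$$
E\min(1,\tilde Y_j^2),\qquad \sum_{k\in B_j}EA_k^2,\qquad
E\Bigl|\sin\tilde Y_j-A^{(j)}-\sum_{k\in B_j}A_k\Bigr|
$$
is at most $C(v_j+T^{-1})$, and hence $O(v)$.

(ii) If $r$ is good and $\WW_r\subset B_j$, then $\tilde Y_j-\Delta_r\ra0$ in
$P_r$-probability, where $\Delta_r=\sum_{k\in B_j}E(L_{k,r}A_k)$.
\end{Lemma}

\begin{proof}
(i) Generate $Y_j'$ in two steps. First draw a new value $U'$ of the chain at
the middle of the block, given $(U_{k^-},U_{k^+})$. Then fill in the two halves
using independent uniform variables $\omega,\omega'$. Thus $Y_j'$ is a function
of $(U_{k^-},U',\omega)$ plus a function of $(U_{k^+},U',\omega')$. The triple
$(U',\omega,\omega')$ is almost independent of $(Y_j,U_{k^-},U_{k^+})$. By
Fubini's theorem we can freeze it at a value for which the resulting functions
$a,a'$ satisfy
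$$
\tilde v:=E\min(1,\tilde Y_j^2)\le v_j+T^{-1}.
$$

For $\tau\in[0,1]$ consider the martingale
$W_k=E(e^{\ii\tau\tilde Y_j}|\FF_k)$, $k^-\le k\le k^+$. Since
$E|W_{k^+}-1|^2\le4\tilde v$, orthogonality and Doob's inequality give
\begin{equation}\label{doob}
\sum_kE|W_k-W_{k-1}|^2\le4\tilde v,\qquad E\max_k|W_k-1|^2\le16\tilde v.
\end{equation}
By the Markov property,
$$
W_k=\exp\Bigl(\ii\tau\sum_{k^-<k'\le k}f_{k'}-\ii\tau a(U_{k^-})\Bigr)
\varphi_k(U_k),
$$
where $\varphi_k(x)$ is the conditional characteristic function at $\tau$ of
the rest of $\tilde Y_j$ given $U_k=x$. Hence $|W_k|$ is a function of $U_k$,
and $W_k/W_{k-1}$ is $k$-local where it is defined.

Fix a continuous $\chi:[0,1]\ra[0,1]$ that vanishes on $[0,\frac14]$ and
equals 1 on $[\frac12,1]$, and put
$$
D_k(\tau)=\chi(|W_{k-1}|)\,\frac{W_k-W_{k-1}}{W_{k-1}},
$$
with $0/0=0$. These are $k$-local martingale differences. They are continuous
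in $\tau$ and satisfy $|D_k|\le4|W_k-W_{k-1}|$, so
$\sum_kE|D_k|^2\le64\tilde v$. Moreover,
$$
W_{k^+}-W_{k^-}-\sum_kD_k
=\sum_k\Bigl(1-\frac{\chi(|W_{k-1}|)}{W_{k-1}}\Bigr)(W_k-W_{k-1}),
$$
and the factor in large parentheses is at most $10|W_{k-1}-1|$ in modulus. By
the inequality of Davis~(1970), the $L^1$ norm of a martingale is at most a
constant times that of its square function. With the Cauchy-Schwarz inequality
and (\ref{doob}), the last display therefore has $L^1$ norm at most
$C\tilde v$. Now take $\tau=1$, $A_k=\mbox{Im}\,D_k(1)$ and
$A^{(j)}=\mbox{Im}\,W_{k^-}$.

(ii) The estimates that follow are uniform in $\tau\in[0,1]$. The event
${\cal E}_k=\{|W_k|<\frac12\}$ depends only on $U_k$, and
$P(\bigcup_k{\cal E}_k)\le Cv$ by (\ref{doob}). Along a residue class modulo
$q$ these events are almost independent. For independent events the union has
probability at least $1-\exp(-\sum P({\cal E}_k))$, so the probabilities in
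each class sum to at most $Cv$. Since $qv=T^{-0.05+o(1)}$, (\ref{change})
yields
$$
\sum_kP_r({\cal E}_k)\le T^{o(1)}qv\ra0,\qquad
q\sum_kE_r|D_k|^2\le T^{o(1)}qv\ra0.
$$
By almost independence, the second bound implies that the $P_r$-variance of
$\sum_kD_k$ tends to zero. Also $W_{k^-}\ra1$ in $P_r$-probability, because
$W_{k^-}$ is a function of $U_{k^-}$ and $m_{k^-}=0$.

Outside $\bigcup_k{\cal E}_k$ we have
$e^{\ii\tau\tilde Y_j}=W_{k^-}\prod_k(1+D_k)$. When $\max_k|D_k|\le\frac12$,
the product equals $\exp(\sum_kD_k+O(\sum_k|D_k|^2))$. Therefore
\begin{equation}\label{phase}
e^{\ii\tau\tilde Y_j-\gamma(\tau)}\ra1\ \mbox{ in $P_r$-probability},\qquad
\gamma(\tau)=\sum_kE_rD_k(\tau).
\end{equation}

It follows that $\mbox{Re}\,\gamma(\tau)\ra0$ and
$|E_re^{\ii\tau\tilde Y_j}|^2\ra1$. Integrate the latter over $\tau\in[0,1]$
and use $1-(\sin y)/y\ge c\min(1,y^2)$. This shows that the difference of two
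independent copies of $\tilde Y_j$ tends to zero. Hence
$\tilde Y_j-\kappa\ra0$ in $P_r$-probability, where $\kappa$ is a median.

By (\ref{phase}), the function $\mbox{Im}\,\gamma(\tau)-\tau\kappa$ stays within
$o(1)$ of $2\pi\mathbb Z$ on $[0,1]$. It is continuous and vanishes at 0, so it
is $o(1)$ at $\tau=1$. Finally, $\mbox{Im}\,\gamma(1)=\Delta_r$ by (\ref{L}).
\end{proof}

The remainder $S^{(j)}=S-\tilde Y_j$ involves neither the $U_k$ with
$k^-<k<k^+$ nor the $\xi_k$ with $k\in B_j$. Also $\tilde Y_j\ra0$ under $P$.
So for good $r$, uniformly,
\begin{equation}\label{shift}
S(U+m,\xi)-S(U,\xi)-\Delta_r\ra0\quad\mbox{in $P$-probability}.
\end{equation}

Fix a smooth nondecreasing function $\Lambda$ that equals 0 on $(-\infty,-1]$
and 1 on $[1,\infty)$, and put $M(x)=E\Lambda(S+x)$. Lemmas~\ref{L1}
and~\ref{L2}, together with (\ref{norm}) and (\ref{shift}), give
\begin{equation}\label{power}
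\Pi_n(r,0)=M(0)+o(1),\qquad \Pi_n(r,h)=M(\Delta_r)+o(1)
\quad\mbox{for good } r.
\end{equation}
Thus one function $M$ describes the power for all good $r$. The next lemma
shows that large translations $\Delta_r$ force $M$ to increase slowly.

\begin{Lemma}\label{L4}
Let $h=h(r)$ be a fixed continuous function on $R$. Let $w=w_n\ge0$ be
uniformly bounded measurable functions on $R$ that vanish unless $r$ is good,
and put $\bar\Delta=\int w(r)\Delta_r\,dr$. Then, uniformly in $x$,
$$
\bar\Delta\,M'(x)\ \le\ \Bigl(\int w(r)^2I(r)\,dr\Bigr)^{1/2}
\phi\bigl(\Phi^{-1}(M(x))\bigr)+o(1).
$$
\end{Lemma}

\begin{proof}
Define the $k$-local martingale differences $Z_k=\int w(r)L_{k,r}\,dr$. Put
$Z^{(j)}=\sum_{k\in B_j}Z_k$, $Z=\sum_jZ^{(j)}$ and $\sigma^2=EZ^2$. We show
that $Z$ is nearly normal, bound $\sigma^2$, and compute $E(Z\Lambda(S+x))$.

{\sl Normality.} For each $p\ge2$ we have $\|L_{k,r}\|_p\le C_p|b_k(r)|$. So by
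(\ref{b}) and Lemma~\ref{L1}(i),
\begin{equation}\label{Lp}
\int_R\|L_{k,r}\|_p\,dr\le C_p\,K^{-1/2}\max_Rh .
\end{equation}
Burkholder's inequality gives $\|Z^{(j)}\|_p\le C_pJ^{-1/2}$. The variable
$Z^{(j)}$ vanishes unless $B_j$ is quiet, and it involves only indices at
distance at least $3q$ from the ends of $B_j$. Hence the $Z^{(j)}$ are almost
independent. By Lyapunov's theorem and $\sigma=O(1)$, the $L^1$-Wasserstein
distance between the law of $Z$ and $N(0,\sigma^2)$ tends to zero.

{\sl Variance.} We have $\sigma^2=\iint w(r)w(r')\Gamma(r,r')\,dr\,dr'$ with
$$
\Gamma(r,r')=\sum_kE(L_{k,r}L_{k,r'})
=\sum_ke^{m_{k-1}(r)m_{k-1}(r')}\bigl(e^{b_k(r)b_k(r')}-1\bigr).
$$
By (\ref{b}) and Lemma~\ref{L1}(i), up to a negligible term,
$$
|\Gamma(r,r')|\le(1+o(1))\,\frac\eta4\sum_k\sum_{\ell\ge1}
\frac{m_k(r)^\ell m_k(r')^\ell}{(\ell-1)!}.
$$
If $k\in\WW_r$, then $m_k(r')=0$ unless $|r'-r|\le T^{-0.4}$. The continuity
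of $h$ thus gives
$$
\int_Rm_k(r')^\ell\,dr'\le(h(r)^\ell+o(1))\,\frac{\sqrt{32\pi rT/\ell}}{4T}.
$$
Together with (\ref{mom}) this shows that
$$
\int_R|\Gamma(r,r')|\,dr'\le\frac14\sum_{\ell\ge1}
\frac{h(r)^{2\ell}}{(\ell-1)!}\,\frac{8\pi r}\ell+o(1)=I(r)+o(1).
$$
Since $\Gamma$ is symmetric and $2w(r)w(r')\le w(r)^2+w(r')^2$, we obtain
$\sigma^2\le\int w^2I+o(1)$.

{\sl An integration by parts formula.} We claim that
\begin{equation}\label{stein}
E(Z\Lambda(S+x))=\bar\Delta\,M'(x)+o(1).
\end{equation}
Only the bounds on $\Lambda,\Lambda',\Lambda''$ will be used, so we may take
$x=0$. For all real $u$ and $y$,
$$
|\Lambda(u+y)-\Lambda(u)-\Lambda'(u)\sin y|\le C\min(1,y^2).
$$
For a quiet block, Lemma~\ref{L3}(i) therefore gives
$$
\Lambda(S)=\Lambda(S^{(j)})+\Lambda'(S^{(j)})A^{(j)}
+\Lambda'(S^{(j)})\sum_{k\in B_j}A_k+\rho_j,
$$
with $E|\rho_j|\le Cv$ and $|\rho_j|\le CK$. Multiply by $Z^{(j)}$ and take
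expectations.

The event $|Z^{(j)}|>T^{-0.1}$ has negligible probability by the moment
bounds. So the terms $\rho_j$ contribute at most
$CT^{-0.1}Jv+o(1)=o(1)$ in total. The first two terms on the right are almost
independent of the centered variable $Z^{(j)}$ and contribute negligibly.

For the third term we have, up to a negligible error,
$$
E\bigl(Z^{(j)}A_k\Lambda'(S^{(j)})\bigr)=E(Z^{(j)}A_k)\,E\Lambda'(S^{(j)}).
$$
Indeed, if $k$ is farther than $q$ from both ends of $B_j$, then $Z^{(j)}A_k$
is almost independent of $S^{(j)}$. Otherwise $Z^{(j)}$ is almost independent
of $(A_k,S^{(j)})$, and both sides are negligible.

By the orthogonality of martingale differences,
$$
\bar\Delta_j:=\sum_{k\in B_j}E(Z^{(j)}A_k)=\sum_{k\in B_j}E(Z_kA_k).
$$
Hence $|\bar\Delta_j|\le C\sqrt{v/J}$, and the sum of the $\bar\Delta_j$ over
the quiet blocks is $\bar\Delta$. Finally,
$|E\Lambda'(S^{(j)})-E\Lambda'(S)|\le C\sqrt v$. Replacing $S^{(j)}$ by $S$
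thus costs at most $Cv\sqrt J=o(1)$ in total. This proves (\ref{stein}).

To finish, note that $0\le\Lambda\le1$ implies, for every real $u$,
$$
E(Z\Lambda(S+x))\le E(Z-\sigma u)^++\sigma uM(x)
=\sigma\bigl(\phi(u)-u\bar\Phi(u)+uM(x)\bigr)+o(1),
$$
uniformly in $u$. The infimum over $u$ of the last bracket is
$\phi(\Phi^{-1}(M(x)))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Fix $R$ and $\delta\in(0,1)$, and let $d_0=\min(d,1/\delta)\,1(d\ge\delta)$ on
$R$. By monotone convergence it suffices to show that
$\kappa^2:=\int_Rd_0^2/I\le1$. We may assume $\kappa>0$.

By the hypothesis, (\ref{power}) and bounded convergence, there is a sequence
$\iota_n\downarrow0$ with two properties. First,
$M(0)\le\Phi(\iota_n-z_\alpha)$ for large $n$. Second, the set
$$
R_n=\{r\ \mbox{good}:\ d_0(r)>0,\ \
M(\Delta_r)\ge\Phi(d_0(r)-\iota_n-z_\alpha)\}
$$
differs from $\{d_0>0\}$ by a set of measure $o(1)$.

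Apply Lemma~\ref{L4} with $w=1_{R_n}d_0/I$, so that
$\int w^2I=\int wd_0\ra\kappa^2$. Since $M$ is nondecreasing, for large $n$ we
have $\Delta_r>0$ on $R_n$ and hence $\bar\Delta>0$. For $r\in R_n$, the
function $\Phi^{-1}\circ M$ rises from $\iota_n-z_\alpha$ to
$d_0(r)-\iota_n-z_\alpha$ on some subinterval of $[0,\Delta_r]$. These values
lie in a fixed compact set. By Lemma~\ref{L4}, the derivative of
$\Phi^{-1}\circ M$ on that subinterval is therefore at most
$(\kappa+o(1))/\bar\Delta$. Thus
$$
d_0(r)-2\iota_n\le(\kappa+o(1))\,\Delta_r/\bar\Delta
\qquad\mbox{uniformly for } r\in R_n.
$$
Multiplying by $w(r)$ and integrating gives $\kappa^2\le\kappa$ in the limit.
\end{proof}

The same proof applies along any subsequence of sample sizes.

\begin{proof}[Proof of Theorem~\ref{T2}]
Couple the two hypotheses through $(U,\xi)$ and $(U+m,\xi)$. Consider one of
the $Q$ additive tests, normalized as in (\ref{norm}). For good $r$,
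(\ref{shift}) and Lemma~\ref{L2} show that its two decisions differ with
probability at most
$$
P(|S|\le|\Delta_r|+1)+o(1)\le C(|\Delta_r|+1)/\sqrt V+o(1).
$$
By (\ref{Lp}) and Lemma~\ref{L3}(i), with sums over the quiet blocks,
$$
\int_{r\ \mathrm{good}}|\Delta_r|\,dr\le ChK^{-1/2}\sum_k\|A_k\|_2
\le Ch\Bigl(\sum_kEA_k^2\Bigr)^{1/2}\le Ch\sqrt V.
$$
The probability of a changed decision thus integrates over $R$ to at most
$Ch+o(1)$. Sum over the $Q$ tests and apply Lemma~\ref{L1}(ii).
\end{proof}

\section{An average that attains the bound}
\label{attain}

Let $\He_\ell$ be the monic Hermite polynomials for the standard normal
distribution. Given $h(\cdot)$ and a target $d(\cdot)$, define a transformation
and a weight function by
$$
\psi_h(x)=\sum_{\ell\ge1}\frac{\sqrt\ell\,h^\ell}{\ell!}\,\He_\ell(x),
\qquad
\omega(r)=\frac{d(r)}{\sqrt{32\pi r}\,(e^{h(r)^2}-1)}.
$$
With $T=\log n$, $\eta=T^{-0.3}$ and $r_s=s/(4T)$, put
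$$
S_n^*=\frac\eta{\sqrt T}\sum_{s\in\eta\mathbb Z\cap(0,T)}
\omega(r_s)\,\psi_{h(r_s)}\Bigl(U_n\Bigl(\frac1{1+e^s}\Bigr)\Bigr).
$$
The test that rejects for $S_n^*>z_\alpha$ is additive by (\ref{count}).

\begin{Theorem}\label{T3}
Let $h(\cdot)$ be positive and continuous on $(0,\frac14)$. Let $d\ge0$ be
continuous with compact support in $(0,\frac14)$, and suppose that equality
holds in (\ref{env}). Then the test that rejects for $S_n^*>z_\alpha$ has size
tending to $\alpha$, and
$$
\Pi_n(r,h(r))\ra\Phi(d(r)-z_\alpha)
$$
uniformly on compact subsets of $(0,\frac14)$.
\end{Theorem}

\begin{proof}
Take any $R$ that contains the support of $d$, and pass to the Gaussian model
by Lemma~\ref{L1}. There $U_n(t_k)=U_k+O(n^{-c})$ and $\max_k|U_k|\le\log T$
with probability tending to one. Cram\'er's bound
$|\He_\ell(x)|\le C\sqrt{\ell!}\,e^{x^2/4}$ gives
$|\psi_h'(x)|\le Ce^{x^2/4}$, which is $n^{o(1)}$ on this range. So we may
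replace $S_n^*$ by $\sum_kf_k$, where
$$
f_k=\eta T^{-1/2}\,\omega(r_{s_k})\,\psi_{h(r_{s_k})}(U_k).
$$

Under $P$ the $f_k$ are centered. We have
$E\,\He_\ell(U_k)\He_{\ell'}(U_{k'})=1(\ell=\ell')\,\ell!\,\theta^{\ell|k-k'|}$,
and $\eta\sum_{k\in\mathbb Z}\theta^{\ell|k|}$ is bounded and tends to
$4/\ell$. Since $ds=4T\,dr$,
$$
\mbox{Var}\sum_kf_k\ \ra\ 4\int\omega(r)^2\sum_{\ell\ge1}
\frac{\ell\,h(r)^{2\ell}}{\ell!}\,\frac4\ell\,dr=\int\frac{d(r)^2}{I(r)}\,dr=1.
$$

The hypercontractive bound $\|\He_\ell\|_p\le(p-1)^{\ell/2}\sqrt{\ell!}$ shows
that each moment of $\psi_h(U_k)$ is bounded under $P$. By the Cauchy-Schwarz
inequality the same holds under $P_r$. Split a sum of $N\ge q$ consecutive
$f_k$ into residue classes modulo $q$ and use almost independence. This shows
that under either measure the centered sum has $L^4$ norm at most
$C\eta\sqrt{Nq/T}$.

Delete the last $q$ terms of every block. The deleted terms have total $L^2$
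norm $O(Jq\eta/\sqrt T)=o(1)$. The remaining block sums are almost independent,
and their fourth moments add up to $O(J^{-1}\log^4T)$. By Lyapunov's theorem,
$\sum_kf_k$ is asymptotically standard normal under $P$.

The shift $m$ affects only the $O(T^{0.6}/\eta)$ terms with $k\in\WW_r$. Their
sum has variance $O(T^{-0.4}\log^2T)$ under both measures. Since
$E_r\He_\ell(U_k)=m_k^\ell$, (\ref{mom}) shows that its mean under $P_r$
converges, uniformly on $R$, to
$$
\omega(r)\sum_{\ell\ge1}\frac{\sqrt\ell\,h(r)^{2\ell}}{\ell!}
\sqrt{\frac{32\pi r}\ell}=d(r).
$$
So $S_n^*$ is asymptotically $N(d(r),1)$ under the alternative.
\end{proof}

\begin{Corollary}
Let $h>0$ be constant and $0<r_0<r_1<\frac14$. With the supremum taken over all
additive tests of size at most $\alpha$,
$$
\lim_{n\ra\infty}\ \sup\ \inf_{r_0\le r\le r_1}\Pi_n(r,h)
=\Phi\Biggl(\sqrt{\frac{2\pi(e^{h^2}-1)}{\log(r_1/r_0)}}-z_\alpha\Biggr).
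$$
\end{Corollary}

\begin{proof}
For the upper bound, apply Theorem~\ref{T1} along a subsequence, with $d$
constant on $[r_0,r_1]$ and zero elsewhere. For the lower bound, apply
Theorem~\ref{T3} at a level slightly below $\alpha$, with $d$ constant on
$[r_0,r_1]$ and falling to zero just outside.
\end{proof}

The test of Theorem~\ref{T3} can be made to attain the boundary $\rho^*$ for
all $\beta\in(\frac12,1)$ as well, by rejecting also when $\BJ>2\log\log n$.
The resulting test is still additive. Indeed, $S_n^*$ is bounded for each $n$,
so it suffices to add a large multiple of
$\sum_{i\le n/2}1(\log LR_n(p_{(i)})>2\log\log n)$. The size changes by $o(1)$
because
\begin{equation}\label{JW}
\HC/\sqrt{2\log\log n}\ra1\quad\mbox{and}\quad\BJ/\log\log n\ra1
\end{equation}
in probability under $H_0$, see Jager and Wellner~(2007, Thm.3.1). For
$r>\rho^*(\beta)$, $\BJ$ exceeds a positive power of $n$ with probability
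tending to one, see Donoho and Jin~(2004) and Walther~(2013, Sec.3).

\section{The power of the average likelihood ratio}
\label{three}

\begin{Theorem}\label{T4}
Consider a test of asymptotic level $\alpha$ that rejects when $\ALR$, $\HC$ or
$\BJ$ exceeds a critical value. Then $\Pi_n(r,h)-\Pi_n(r,0)\ra0$, uniformly for
$r$ in compact subsets of $(0,\frac14)$ and bounded $h$.
\end{Theorem}

\begin{proof}
We work in the Gaussian model and show that the decisions for $(U,\xi)$ and
$(U+m,\xi)$ agree with probability tending to one.

Let $\Omega$ be the event on which all $|U_k|$ and $|\zeta_k|$ are at most
$(\log T)^{2/3}$ and, for $1\le k\le K$, the empirical distribution function of
the points in $C_k$ is within $\nu_k^{-1/2}\log T$ of the uniform one. By the
Dvoretzky-Kiefer-Wolfowitz inequality, $\Omega^c$ has negligible probability
under $P$ and $P_r$. On $\Omega$, the cell $C_k$ contains $(1+o(1))nt_k\eta$
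points, whose ranks are $(1+o(1))nt_k$. Linear interpolation and a Taylor
expansion give, uniformly for $t\in C_k$ and $1\le k\le K$,
$$
U_n(t)=U_k+O(\sqrt\eta\log T),\qquad \log LR_n(t)=\tfrac12(U_k^+)^2+o(1).
$$

The shift alters only $O(T^{0.9})$ cells. Under both measures, a union bound
shows that $U_k\le\sqrt{1.9\log T}$ for all of these cells with probability
tending to one. By (\ref{JW}), the critical values of $\HC$ and $\BJ$ are at
least $(1-o(1))\sqrt{2\log T}$ and $(1-o(1))\log T$. So the altered cells do
not affect these two decisions.

On $\Omega$, the cell $C_k$ contributes
$(1+o(1))\frac\eta{2T}\exp(\frac12(U_k^+)^2)$ to $\ALR$. The expectation of
$\exp(\frac12(U_k^+)^2)1_\Omega$ is $T^{o(1)}$ under both measures. Hence the
altered cells contribute $O_p(T^{-0.4+o(1)})$, and the shift changes
$S=T^{0.33}\ALR$ by $o_p(1)$. By Lemma~\ref{L2} it remains to show that
$V\ra\infty$ for this $S$.

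Let $1<j<J$. The same expectation bound gives
$E(Y_j1_\Omega)\le T^{-0.02+o(1)}$, so $P(Y_j'\le1)\ra1$. Let ${\cal B}_j$ be
the event that $U_k\ge\sqrt{1.96\log T}$ for some multiple $k$ of $q$ in the
middle third of $B_j$. There are $T^{0.65+o(1)}$ such indices, and the
corresponding $U_k$ are almost independent. Thus
$P({\cal B}_j)=T^{-0.33+o(1)}$. On ${\cal B}_j\cap\Omega$,
$$
Y_j\ge\tfrac13T^{0.33-1.3+0.98}\ge2
$$
for large $n$. The copy $Y_j'$ depends on the chain only through the ends of
the block, so it is almost independent of ${\cal B}_j$. Therefore
$v_j\ge T^{-0.33+o(1)}$ and $V\ge T^{0.02+o(1)}$.
\end{proof}

For comparison, we record how a test outside the additive class escapes the
bound. Given $R$, first average neighboring counts and then maximize:
$$
\mbox{Scan}_n=\max_j\ \eta T^{-1/4}
\sum_{k:\ j\sqrt T\le s_k<(j+1)\sqrt T}U_n(t_k).
$$
By Lemma~\ref{L1} this is, up to $o_p(1)$, a maximum of at most $\sqrt T$
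normal variables with variances at most $4+o(1)$. They are centered under
$H_0$, and under (\ref{alt}) one of them has mean at least $chT^{1/4}$. So the
test that rejects for $\mbox{Scan}_n>3\sqrt{\log T}$ has size tending to zero.
Its power tends to one uniformly for $r\in R$ and
$CT^{-1/4}\sqrt{\log T}\le h\le\bar h$, if $C$ is large enough.

For a fixed $h$ and $r\in[r_0,r_1]$ there are thus three distinct limits for
the worst-case power at level $\alpha$. It is at most $\alpha$ for $\ALR$,
$\HC$ and $\BJ$, it is the value in the Corollary for the best additive test,
and it is 1 for unrestricted tests.

\section{Relation to other work and open problems}

Adaptive tests near the detection boundary, and the iterated logarithm that
adaptation costs for unrestricted tests, were studied by Ingster~(2001, 2002),
see also Hall and Stewart~(2005). Ditzhaus and Janssen~(2018) proved that
higher criticism has trivial power on the boundary itself. The closest earlier
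work is Porter and Stewart~(2020). Their higher-order analysis shows that the
generalized likelihood ratio test, and a test based on the empirical moment
generating function, have an advantage over higher criticism in this model.
Thus neither the suboptimality of $\HC$ nor the existence of a test as
sensitive as $\mbox{Scan}_n$ is claimed as new. These comparisons concern
particular statistics. What Theorems~\ref{T1}--\ref{T3} add is a bound that
holds for every choice of transformations and weights, together with its exact
constant and a test that attains it.

Several ideas in the proofs have precedents. The Gaussian chain of
section~\ref{gauss} is a total variation version of the classical
Ornstein-Uhlenbeck approximation to the standardized empirical process, see
Jaeschke~(1979). Janssen~(2000) showed that a goodness-of-fit test has only a
limited amount of local power to share among orthogonal directions. His
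constraint concerns contiguous alternatives and general tests, whereas
(\ref{env}) is caused by the additive form alone. The insensitivity of a
thresholded sum to a small portion of its inputs is familiar from the noise
stability theorem of Peres~(2004) for weighted majorities. Lemma~\ref{L3} is
related to the gradient lemma of Dolgopyat and Sarig~(2023), who treat
uniformly bounded functionals of uniformly elliptic chains. The variable $Z$
in Lemma~\ref{L4} is motivated by mimicking a mixture with a Markov process, as
in Gy\"ongy~(1986).

All results here are asymptotic. The factor $(\log n)^{1/4}$ is below 2 for
$n=10^6$, so they do not contradict the favorable simulation results for $\ALR$
in Walther~(2013). We make no claim about the finite sample performance of
$S_n^*$. Two questions are left open. One is to extend (\ref{env}) to a joint
envelope that includes the very sparse case $\beta\ge\frac34$. The other is to
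find the exact envelope for procedures that merge $Q\ge2$ additive tests, for
which Theorem~\ref{T2} gives only the order of the critical proportion when $Q$
is fixed.

\subsection*{References}

\begin{description}
\item[]
\textsc{Davis, B.} (1970).
On the integrability of the martingale square function.
\textit{Israel J. Math.} \textbf{8} 187--190.

\item[]
\textsc{Ditzhaus, M.} and \textsc{Janssen, A.} (2018).
Detectability of nonparametric signals: higher criticism versus likelihood
ratio.
\textit{Electron. J. Stat.} \textbf{12} 4094--4137.

\item[]
\textsc{Dolgopyat, D.} and \textsc{Sarig, O.} (2023).
\textit{Local Limit Theorems for Inhomogeneous Markov Chains}.
Springer, Cham. arXiv:2109.05560.

\item[]
\textsc{Donoho, D.} and \textsc{Jin, J.} (2004).
Higher criticism for detecting sparse heterogeneous mixtures.
\textit{Ann. Statist.} \textbf{32} 962--994.

\item[]
\textsc{Esseen, C.G.} (1968).
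On the concentration function of a sum of independent random variables.
\textit{Z. Wahrsch. Verw. Gebiete} \textbf{9} 290--308.

\item[]
\textsc{Gy\"ongy, I.} (1986).
Mimicking the one-dimensional marginal distributions of processes having an
It\^o differential.
\textit{Probab. Theory Related Fields} \textbf{71} 501--516.

\item[]
\textsc{Hall, P.} and \textsc{Stewart, M.} (2005).
Theoretical analysis of power in a two-component normal mixture model.
\textit{J. Statist. Plann. Inference} \textbf{134} 158--179.

\item[]
\textsc{Ingster, Y.I.} (1997).
Some problems of hypothesis testing leading to infinitely divisible
distributions.
\textit{Math. Methods Statist.} \textbf{6} 47--69.

\item[]
\textsc{Ingster, Y.I.} (2001, 2002).
Adaptive detection of a signal of growing dimension, I and II.
\textit{Math. Methods Statist.} \textbf{10} 395--421 and \textbf{11} 37--68.

\item[]
\textsc{Jaeschke, D.} (1979).
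The asymptotic distribution of the supremum of the standardized empirical
distribution function on subintervals.
\textit{Ann. Statist.} \textbf{7} 108--115.

\item[]
\textsc{Jager, L.} and \textsc{Wellner, J.A.} (2007).
Goodness-of-fit tests via phi-divergences.
\textit{Ann. Statist.} \textbf{35} 2018--2053.

\item[]
\textsc{Janssen, A.} (2000).
Global power functions of goodness of fit tests.
\textit{Ann. Statist.} \textbf{28} 239--253.

\item[]
\textsc{Peres, Y.} (2004).
Noise stability of weighted majority. arXiv:math/0412377.

\item[]
\textsc{Petrov, V.V.} (1995).
\textit{Limit Theorems of Probability Theory}. Oxford University Press.

\item[]
\textsc{Porter, T.} and \textsc{Stewart, M.} (2020).
Beyond HC: More sensitive tests for rare/weak alternatives.
\textit{Ann. Statist.} \textbf{48} 2230--2252.

\item[]
\textsc{Walther, G.} (2013).
The average likelihood ratio for large-scale multiple testing and detecting
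sparse mixtures.
In \textit{From Probability to Statistics and Back: High-Dimensional Models and
Processes}, IMS Collections \textbf{9} 317--326. arXiv:1111.0328.
\end{description}
\end{document}
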